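\documentclass[12pt]{article}
\usepackage{amsmath,amssymb}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newcommand{\Pf}{\operatorname{Pf}}
\newcommand{\Tr}{\operatorname{Tr}_{L/K}}
\newcommand{\av}[1]{\langle #1\rangle}
\newcommand{\cO}{\mathcal O}
\newcommand{\fm}{\mathfrak m}
\begin{document}

\begin{center}
{\large\bf THE UNITARY ENSEMBLE AS A GALOIS AVERAGE OF THE ORTHOGONAL
ENSEMBLE IN THE ONE-CUT $1/N$-EXPANSION}
\end{center}
\begin{center}
Claude\\
Autonomous unpublished manuscript
\end{center}

\begin{abstract}
We consider the formal one-cut $1/N$-expansion for a generic polynomial
potential of degree $d\ge3$. The orthogonal correlators have $2^{d-2}$ Galois
conjugates over the field of the edges and the couplings. We show that a
weighted sum of these conjugates gives, to all orders, the unitary average of
any product of at most $d-1$ characteristic polynomials. The bound $d-1$ is
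sharp. The weights are unique: they are the conjugates of the normalized ratio
$Z_1Z_4/Z_2$ of the orthogonal, symplectic and unitary partition functions. In
particular this ratio has trace one.
\end{abstract}

\section{Introduction}
The wide correlators of a random matrix with a one-cut spectrum can be
calculated order by order in $1/N$ from the loop equation. For the unitary
ensemble ($\beta=2$) this goes back to Ambj{\o}rn, Jurkiewicz and Makeenko
\cite{AJM} and to Ambj{\o}rn, Chekhov, Kristjansen and Makeenko \cite{ACKM}.
Itoi \cite{I} treated the orthogonal ($\beta=1$) and symplectic ($\beta=4$)
ensembles, where a new step appears. One divides by the polynomial $M(z)$ which
multiplies the square root in the level density, and then subtracts the poles
created at its zeros. Each zero lies on two sheets, and the subtraction selects
one of them. The expansion has since been organized in diagrams \cite{CE},
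evaluated in examples \cite{BMS} and proved to be asymptotic \cite{J,BG}.
Kidwai and Osuga \cite{KO} allow either sheet at each zero as an input of their
recursion.

In this paper we ask what is left of the orthogonal ensemble after a sum over
all choices of sheets. For a generic potential of degree $d\ge3$, the $2^{d-2}$
choices are Galois conjugates of each other (Theorem 1). For an $N\times N$
matrix $H$ with $N$ even, we prove to all orders of the formal one-cut
expansion that
$$
\Big\langle\prod_{i=1}^{d-1}\det\Big(1-\frac H{z_i}\Big)\Big\rangle_{\beta=2}
=\sum_{\rm conjugates}R\,
\Big\langle\prod_{i=1}^{d-1}\det\Big(1-\frac H{z_i}\Big)\Big\rangle_{\beta=1},
\qquad R=\frac{Z_1Z_4}{2^NZ_2}.
$$
No other weights have this property, and $d-1$ cannot be replaced by $d$
(Theorem 2). Thus the symplectic partition function is forced on us by a
question about the other two ensembles.

For a gaussian potential the sum has one term, and the formula reduces to two
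classical facts: $R=1$, and the two ensembles have the same mean characteristic
polynomial. For other potentials, the closest results are the finite rank
relations of Widom \cite{W} between the three kernels, and the expression of
$R^2$ as a determinant of fixed size by Stojanovic \cite{St} and Shcherbina
\cite{Sh}. We start from the same Pfaffians. The leading term of $R$ is
implicit in the free energies of \cite{CE,BMS}. Br\'ezin and Neuberger
\cite{BN} related the ensembles by differential equations in the double scaling
limit. Our case $z_i=\infty$ has the shape of the blow-up relations of Nakajima
and Yoshioka \cite{NY}, as used in \cite{BS} to factorize Painlev\'e tau
functions. We do not know of an earlier identity among the Galois conjugates of
the $1/N$-expansion.

\section{The loop equation}
Let $V(x)=\sum_{k=1}^dg_kx^k/k$ and $m=d-2\ge1$. For $\beta>0$ we put
\begin{equation}
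Z_\beta(N,\hbar)=\frac1{N!}\int d^N\lambda\,\prod_{i<j}|\lambda_i-\lambda_j|^\beta
\exp\Big(-\frac\beta{2\hbar}\sum_iV(\lambda_i)\Big).
\label{Z}
\end{equation}
We expand in $\hbar$ at fixed $t=N\hbar$. The factor $\beta/2$, absent in
\cite{I}, gives all ensembles the same cut. Except at the end of section 7,
integrals are formal power series in the variables $g_k-\delta_{k2}$, so that
$d$ may be odd. We write $\fm$ for the ideal generated by these variables, and
$\cO=\mathbb C[[t-1,g_k-\delta_{k2}]]$.

The connected correlators
$$
G(z_1,\dots,z_l)=\hbar^{2-l}\Big\langle\prod_{a=1}^l\sum_i\frac1{z_a-\lambda_i}
\Big\rangle_c=\sum_{n\ge0}\hbar^nG_n(z_1,\dots,z_l)
$$
are series in the $1/z_a$. With $\gamma=1-2/\beta$, and $I$ a set of further
arguments, the loop equation reads
\begin{align}
[V'(z)G(z,I)]_-={}&\sum_{J\subset I}G(z,J)G(z,I\setminus J)
+\hbar\gamma\,\partial_zG(z,I)+\hbar^2G(z,z,I)\nonumber\\
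&+\frac2\beta\sum_{w\in I}\partial_w
\frac{G(z,I\setminus w)-G(w,I\setminus w)}{z-w},
\label{loop}
\end{align}
where $[\ ]_-$ keeps the negative powers of $z$. The normalization is
$G(z)=t/z+O(z^{-2})$, and $G(z,I)=O(z^{-2})$ for $I\ne\emptyset$. Since
$V'(z)\equiv z$ modulo $\fm$, eq.~(\ref{loop}) determines every Laurent
coefficient, by induction on the order in $\fm$ and on the total degree. Hence
its solution over $\cO[[\hbar]]$ is unique, and each Taylor coefficient in the
couplings is a polynomial in $t$ and $\hbar$.

To write the one-cut solution, put $z=s+r(\zeta+\zeta^{-1})$. The edges are
$s\pm2r$ and the physical sheet is $|\zeta|>1$. Let
$q(\zeta)=\prod_{j=1}^m(1-\alpha_j\zeta)=\sum_kq_k\zeta^k$ and
\begin{equation}
y=r(\zeta-\zeta^{-1})M(z)=\kappa(\zeta-\zeta^{-1})q(\zeta)q(\zeta^{-1})
=\sum_{k=1}^{m+1}c_k(\zeta^k-\zeta^{-k}).
\label{y}
\end{equation}
The zeros of $M$ are $a_j=s+r(\alpha_j+\alpha_j^{-1})$. The leading order of
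eq.~(\ref{loop}) is solved by
\begin{equation}
V'(z)=\sum_{k=1}^{m+1}c_k(\zeta^k+\zeta^{-k}),\qquad
G_0(z)=\sum_{k=1}^{m+1}c_k\zeta^{-k},\qquad t=rc_1 .
\label{G0}
\end{equation}
By a generic potential we mean that $s,r,\kappa,\alpha_j$ are independent
variables, and that eq.~(\ref{G0}) defines $V$ and $t$. We introduce the fields
$K\subset L\subset E$,
\begin{gather*}
K=\mathbb C(s,r,c_1,\dots,c_{m+1}),\qquad
L=\mathbb C(s,r,\kappa,q_1,\dots,q_m),\\
E=\mathbb C(s,r,\kappa,\alpha_1,\dots,\alpha_m).
\end{gather*}
Thus $K$ is generated by the edges and the couplings.

The gaussian point is $s=0$, $r=\kappa=1$, $q_1=\dots=q_m=0$. There the
linearization of $(\kappa,q)\mapsto c$ is triangular and invertible. The
equations for the edges, $[\zeta^0]V'=0$ and $r[\zeta^1]V'=t$, become $s=0$ and
$r^2=t$, which are nondegenerate. Therefore $(t,g)$ are local coordinates, and
$L$ is embedded in the fraction field of $\cO$. Each of the three fields is
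finite over $\mathbb C(t,g)$. The derivatives $\partial_t,\partial_{g_k}$
therefore preserve them, and commute with the automorphisms of $E$ over $K$.

Every further coefficient $f=G_n(z,I)$, of level $l$, obeys $[yf]_-=F$, where
$F$ is built from coefficients with smaller $n+l$. For $|\alpha_j|<1$ the
solution of \cite{I} is
\begin{equation}
f=\frac{F(z)-P(z)}y
=\frac1{r(\zeta-\zeta^{-1})}\oint_C\frac{dw}{2\pi i}\frac{F(w)}{(z-w)M(w)} .
\label{alg}
\end{equation}
Here $P$ is the polynomial of degree less than $m$ which agrees with $F$ at the
points $\zeta=1/\alpha_j$. The contour $C$ encloses the cut, but neither $z$
nor any $a_j$.

\begin{lemma}
$G_n(z_1,\dots,z_l)$ is $\kappa^{2-l-n}$ times a rational function of
$s,r,\alpha_j,\zeta_a$, symmetric in the $\alpha_j$. Its denominator divides a
product of factors $r$, $\zeta_a$, $\zeta_a\zeta_b-1$, $\zeta_a-\alpha_j$ and
$1-\alpha_i\alpha_j$, where $a=b$ and $i=j$ are allowed.
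\end{lemma}

We use induction on $n+l$. The first expression in eq.~(\ref{alg}) gives the
assertion, apart from possible factors $\alpha_j$, $\alpha_i-\alpha_j$,
$\zeta_a-\zeta_b$ and $1-\alpha_j\zeta_a$ in the denominator. The second shows
that $f$ is analytic for $|\zeta_a|>1$, $|\alpha_j|<1$, $r\kappa\ne0$. Each
extra factor is irreducible and vanishes somewhere in this domain, so it
cancels. The functions so constructed have Laurent coefficients in $\cO$. By
uniqueness they are the correlators of eq.~(\ref{Z}). In particular they are
symmetric in their arguments.

\section{Conjugate solutions}
For $S\subset\{1,\dots,m\}$ let $\sigma_S$ be the automorphism of $E$ given by
$$
\alpha_j\mapsto\alpha_j^{-1}\quad(j\in S),\qquad
\kappa\mapsto\kappa\prod_{j\in S}\alpha_j^2 ,
$$
with the other generators fixed. It preserves $y$, and hence fixes $K$. We let
it act on the coefficients of functions of the $\zeta_a$ and $\hbar$. Then
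$\sigma_SG$ solves eq.~(\ref{loop}) with the same $V$ and $t$. The next lemma
identifies this solution. The vanishing of residues has a counterpart in
\cite{KO}; we give a direct proof.

\begin{lemma}
Let the $\alpha_j$ be distinct, $0<|\alpha_j|<1$ and $r\kappa\neq0$. Consider
the normalized solutions of eq.~(\ref{loop}) with leading term $G_0(z)$ whose
coefficients are analytic off the cut, except for poles at the $a_j$. Among
them, $\sigma_SG$ is the only one for which $G(z)$ has residue
$(2/\beta-1)\hbar$ at $a_j$ for $j\in S$, while all other residues of
correlators at the $a_j$ vanish.
\end{lemma}

We begin with the known first correction \cite{J,BMS},
\begin{equation}
G_1(z)=-\frac\gamma2\,\partial_z\log\big[(1-\zeta^{-2})\,q(\zeta^{-1})^2\big].
\label{G1}
\end{equation}
It is analytic for $|\zeta|>1$ and is $O(z^{-2})$. It solves
$[yG_1]_-=\gamma G_0'$, because
$$
yG_1-\gamma G_0'=-\frac\gamma2V''+\frac\gamma2\,y\,\partial_z
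\log\frac{\zeta q(\zeta)}{q(\zeta^{-1})}
$$
is a Laurent polynomial invariant under $\zeta\to1/\zeta$. The residue of
$G_1dz$ at $\zeta=\alpha_j$ is $-\gamma$.

Next, every coefficient of level at least two has a rational primitive in each
argument. Indeed, fix $w\in I$. Each term of $F$ either is the $w$-derivative
of a rational function, or contains $w$ only in one earlier coefficient of level
at least two. By induction $\int_\infty^wF$ is rational, and eq.~(\ref{alg})
commutes with this integration. Hence these coefficients have no residues.

Let $\nu_n$ be the residue of $G_n(z)dz$ at $\zeta=\alpha_j$. At fixed $z$,
$\partial_{g_k}G_n(z)$ is $-\beta/2k$ times the coefficient of $w^{-k-1}$ in
$G_n(z,w)$. Thus $\partial_{g_k}\nu_n=0$. Since
$\kappa\partial_\kappa=t\partial_t+\sum g_k\partial_{g_k}$, Lemma 1 shows that
$t^{n-1}\nu_n$ is a constant. For $\alpha_2=\dots=\alpha_m=0$ we have
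$t=r\kappa(1+\alpha_1^2)$. So $t$ vanishes at a point where $\alpha_1$ is near
$\sqrt{-1}$ and the other $\alpha_j$ are small, distinct and nonzero. By
Lemma 1, $\nu_n$ is finite there. Hence $\nu_n=0$ for $n\ge2$, and clearly
$\nu_0=0$.

For $j\in S$ the map $\sigma_S$ moves the pole $\zeta=\alpha_j$ to the physical
sheet, so $\sigma_SG$ has the stated residues. If two such solutions differ,
their first difference $f$ obeys $[yf]_-=0$. Then $yf$ is a polynomial of degree
less than $m$ which vanishes at all $a_j$, and $f=0$. This proves Lemma 2.

In the orthogonal ensemble, conjugation thus places exactly one eigenvalue at
each saddle point $a_j$ with $j\in S$. In this formal sense the conjugates are
tunnelling sectors.

\begin{theorem}
For generic $V$, the Laurent coefficients of the $G_n$ lie in $K$ if $\beta=2$.
If $\beta\ne2$ they generate $L$ over $K$, and those of $G_1(z)$ suffice. The
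extension $L/K$ has degree $2^m$. Its Galois closure is $E$, with group
$\{\pm1\}^m\rtimes\mathfrak S_m$. For $\beta\neq2$ the coefficients can therefore
be written by radicals in the edges and couplings if and only if $d\le6$.
\end{theorem}

The field $E$ is freely generated by $s$, $r$, the $\alpha_j$ and the invariant
$c_{m+1}=\kappa q_m$. The permutations of the $\alpha_j$ have fixed field $L$.
The group which they generate with the $\sigma_S$ has fixed field generated by
$s,r,c_{m+1}$ and the symmetric functions of the $\alpha_j+\alpha_j^{-1}$, and
this is $K$. The group acts faithfully on the $2^m$ conjugates $\sigma_S\kappa$,
so $E$ is the Galois closure of $L$. The group is solvable exactly for $m\le4$.
By Lemma 1 all coefficients lie in $L$. For $\beta=2$, Lemma 2 gives
$\sigma_SG=G$, which recovers the rationality found in \cite{ACKM}. For
$\beta\ne2$, eq.~(\ref{G1}) yields all $q_k$, and then $\kappa=c_{m+1}/q_m$.
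This proves Theorem 1.

The trace from $L$ to $K$ is $\Tr=\sum_S\sigma_S$. For even $N$, let
$\av{\ }_1$, $\av{\ }_2$, $\av{\ }_4$ denote the averages in the three integrals
which enter
\begin{equation}
R_N=\frac{Z_1(N,\hbar)\,Z_4(N/2,2\hbar)}{2^N\,Z_2(N,\hbar)} .
\label{R}
\end{equation}
All three have the same $t$. Let $H$ be the $N\times N$ diagonal matrix of the
eigenvalues, each counted twice when $\beta=4$. Put
$p_k=\operatorname{tr}H^k$ and
$$
D_l=\prod_{i=1}^l\det(1-H/z_i)
=\exp\Big(-\sum_{i=1}^l\sum_{k\ge1}\frac{p_k}{kz_i^k}\Big).
$$
The averages of $D_l^{\pm1}$ are power series in the $1/z_i$, with coefficients
in $L((\hbar))$ determined by the correlators. Our main result is the following.

\begin{theorem}
Let $V$ be generic of degree $d\ge3$.
\begin{enumerate}
\item[(i)] The expansion $R$ of $R_N$ lies in $L[[\hbar^2]]$, and its leading
term is $\prod_{i\le j}(1-\alpha_i\alpha_j)^{-1}$.
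\item[(ii)] For $0\le l\le d-1$, to all orders in $\hbar$,
\begin{equation}
\Tr\big(R\,\av{D_l}_1\big)=\av{D_l}_2,\qquad
\Tr\big(R\,\av{D_l^{-1}}_4\big)=\av{D_l^{-1}}_2 .
\label{main}
\end{equation}
In particular $\Tr R=1$.
\item[(iii)] Both identities fail for $l=d$.
\item[(iv)] If $w_S\in E((\hbar))$ and
$\sum_Sw_S\,\sigma_S\av{D_{d-1}}_1=\av{D_{d-1}}_2$, then $w_S=\sigma_SR$.
\end{enumerate}
\end{theorem}

We shall identify $R$ with an entry of a projector of rank one in dimension
$2^m$, and show that the conjugates of this projector add up to the identity.

\section{The transfer matrix}
Let $\phi_k$ be $e^{-V/2\hbar}$ times the $k$-th orthonormal polynomial for the
weight $e^{-V/\hbar}$. Write
$x\phi_k=r_{k+1}\phi_{k+1}+s_k\phi_k+r_k\phi_{k-1}$, and call this Jacobi matrix
$Q$. We define two skew matrices by
$$
A_{jk}=2\hbar\int\phi_j\phi_k'\,dx,\qquad
B_{jk}=\frac1{4\hbar}\iint{\rm sgn}(x'-x)\,\phi_j(x)\phi_k(x')\,dx\,dx' .
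$$
Integration by parts gives $A_{jk}=V'(Q)_{jk}$ for $j<k$, so $A_{jk}=0$ for
$|j-k|>m+1$. From $\sum_kA_{jk}\phi_k=-2\hbar\phi_j'$ we get $AB=-1$.

A set as a subscript will denote a principal submatrix, and
$J_0=\{0,\dots,N-1\}$. The formulas of de Bruijn \cite{dB} give
$Z_1=Z_2^{1/2}\Pf(4\hbar B_{J_0})$ and $Z_4=Z_2^{1/2}\Pf(A_{J_0}/\hbar)$ for the
integrals in eq.~(\ref{R}). Therefore
\begin{equation}
R_N=\Pf A_{J_0}\ \Pf B_{J_0}.
\label{RPf}
\end{equation}

Let $\theta_0,\theta_1,\dots$ be Grassmann variables. Write a polynomial in
$\theta_j,\theta_{j+1},\dots$ as $f=f_0+\theta_jf_1$, with $f_0,f_1$ free of
$\theta_j$, and put
\begin{equation}
T_jf=f_1+\Big(\sum_{k>j}A_{jk}\theta_k\Big)f_0 .
\label{T}
\end{equation}
By induction on $b$, $T_{b-1}\cdots T_a1$ is the coefficient of
$\theta_a\cdots\theta_{b-1}$, written on the left, in
$$
\prod_{j=a}^{b-1}\Big(1+\theta_j\sum_{k>j}A_{jk}\theta_k\Big)
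=\exp\sum_{j=a}^{b-1}\sum_{k>j}A_{jk}\theta_j\theta_k .
$$
Let $\langle0|$ extract the constant term, and let $|0\rangle=1$. For even $b-a$
we obtain
\begin{equation}
\langle0|T_{b-1}\cdots T_a|0\rangle=\Pf A_{\{a,\dots,b-1\}} .
\label{TPf}
\end{equation}

The matrix $B$ solves the adjoint recursion. Define a linear functional by
$W(\theta_{j_1}\cdots\theta_{j_n})=\Pf(B_{j_aj_b})$, with $W(1)=1$ and the value
zero for odd $n$. Expansion of the Pfaffian along its first row, together with
$AB=-1$, gives
$$
W\Big(\sum_kA_{jk}\theta_k\,F\Big)=-W(\partial F/\partial\theta_j).
$$
Take $F=\theta_0\cdots\theta_jf_0$. Only the terms $k>j$ survive, and we get
$$
W\Big(\theta_0\cdots\theta_j\sum_{k>j}A_{jk}\theta_k\,f_0\Big)
=W(\theta_0\cdots\theta_{j-1}f_0).
$$
Thus the functionals $\rho_j(f)=W(\theta_0\cdots\theta_{j-1}f)$ satisfy
\begin{equation}
\rho_{j+1}T_j=\rho_j .
\label{rho}
\end{equation}

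Let $\mathcal F$ be the space of even polynomials in
$\theta_N,\dots,\theta_{N+m}$. It has dimension $2^m$, and we identify these
spaces for different even $N$ by shifting the indices. Then $U_N=T_{N+1}T_N$
acts on $\mathcal F$. The vector $\ell_N=T_{N-1}\cdots T_01$ lies in
$\mathcal F$, and $\rho_N(\ell_N)=\rho_0(1)=1$. Hence $\Pi_N=\ell_N\rho_N$ is a
projector of rank one, with
\begin{equation}
\Pi_{N+2}U_N=U_N\Pi_N,\qquad \langle0|\Pi_N|0\rangle=R_N .
\label{Pi}
\end{equation}
For a gaussian potential $A$ is tridiagonal. Then $\ell_N$ is a multiple of
$|0\rangle$, and $R_N=1$.

We now pass to the $1/N$-expansion. We say that a quantity has an expansion if,
after multiplication by a fixed power of $\hbar$, each of its Taylor coefficients
in the couplings has the form $f(N\hbar,\hbar)$. Here $f$ is analytic at
$(1,0)$, and the equality is required for $N\hbar$ near $1$ and all large even
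$N$. The germs $f$ are unique, and their Taylor series define an element of
$\cO((\hbar))$. The shift $N\to N+2$ becomes $t\to t+2\hbar$. By section 2, the
averages of polynomials in the $p_k$ have expansions.

The recurrence coefficients satisfy the string equations
\begin{equation}
V'(Q)_{NN}=0,\qquad r_NV'(Q)_{N-1,N}=N\hbar .
\label{string}
\end{equation}
Iteration from $s_N\equiv0$, $r_N\equiv\sqrt{N\hbar}$ modulo $\fm$ gives them
expansions in $\cO[[\hbar]]$, valid for both parities of $N$. At $\hbar=0$ we
recover the equations for the edges, so the leading terms are $s$ and $r$. Each
higher order solves a linear system whose matrix is the Jacobian of the edge
equations. Its right hand side is polynomial in the couplings, the lower orders
and their $t$-derivatives. All orders therefore lie in $K$, and $U_N$ has an
expansion $U$ over $K[[\hbar]]$.

It remains to expand $\Pi_N$. Modulo $\fm$ the matrix $A$ is tridiagonal, and by
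eq.~(\ref{T}) a product of $m$ consecutive matrices $U_N$ maps $\mathcal F$ into
the line of $|0\rangle$. By the Cauchy--Binet formula, a product of $pm$
consecutive ones has all its $2\times2$ minors in $\fm^p$. Put
$$
X=U_{N-2}\cdots U_{N-2pm},\qquad Y=U_{N+2pm-2}\cdots U_N .
$$
By eq.~(\ref{TPf}) the entries $\langle0|\cdot|0\rangle$ of $X$, $Y$ and $YX$
are invertible, since modulo $\fm$ they are products of factors $\sqrt{k\hbar}$
with $k$ near $N$. It follows that, modulo $\fm^p$, the vector
$\ell_N=X\ell_{N-2pm}$ is a multiple of $X|0\rangle$, and $\rho_N=\rho_{N+2pm}Y$
is a multiple of $\langle0|Y$. The normalization $\rho_N(\ell_N)=1$ gives
\begin{equation}
\Pi_N\equiv\frac{X|0\rangle\langle0|Y}{\langle0|YX|0\rangle}\pmod{\fm^p}.
\label{local}
\end{equation}
Since $p$ is arbitrary, $\Pi_N$ has an expansion
$\Pi=\sum_{n\ge0}\hbar^n\Pi^{(n)}$ over $\cO$. It satisfies
\begin{equation}
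\Pi^2=\Pi,\qquad \Pi(t+2\hbar)\,U=U\,\Pi .
\label{formal}
\end{equation}

\section{Large $N$ limit}
The leading term $U^{(0)}$ is the transfer matrix of the Toeplitz matrix
$A_{jk}=c_{k-j}$, where $c_{-k}=-c_k$. We find its spectrum from two known
formulas. The first is Gordon's identity \cite{G},
$$
\Pf(c_{k-j})_{j,k=1}^{2n}
=\det\big(c_{|j-k|+1}+c_{|j-k|+3}+\dots+c_{j+k-1}\big)_{j,k=1}^n .
$$
Write $\kappa q(\zeta)q(\zeta^{-1})=\sum_k\mu_k\zeta^k$. Then
$c_k=\mu_{k-1}-\mu_{k+1}$, and the determinant becomes
$\det(\mu_{j-k}-\mu_{j+k})$. By Weyl's integration formula this is $\kappa^n$
times the left hand side of the second formula \cite{CFKRS,BGa},
$$
\int_{USp(2n)}\prod_{j=1}^m\det(1-\alpha_ju)\,du
=\sum_{\epsilon\in\{\pm1\}^m}\frac{\prod_j\alpha_j^{n(1-\epsilon_j)}}
{\prod_{i\le j}(1-\alpha_i^{\epsilon_i}\alpha_j^{\epsilon_j})},
$$
where $du$ is the Haar probability measure. With eq.~(\ref{TPf}) we obtain, for
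all $n\ge1$,
\begin{equation}
\langle0|(U^{(0)})^n|0\rangle
=\sum_S\sigma_S\Big(\frac{\kappa^n}{\prod_{i\le j}(1-\alpha_i\alpha_j)}\Big).
\label{spec}
\end{equation}
The right hand side contains $2^m$ distinct geometric sequences with nonzero
coefficients, and $U^{(0)}$ has size $2^m$. Hence $U^{(0)}$ has the simple
eigenvalues $\sigma_S\kappa$. The coefficients in eq.~(\ref{spec}) are the
entries $\langle0|\cdot|0\rangle$ of its spectral projectors.

The matrix $\Pi^{(0)}$ is a projector of trace one which commutes with
$U^{(0)}$, so it is one of these. Its eigenvalue
$\kappa'=\operatorname{tr}(U^{(0)}\Pi^{(0)})$ lies in $\cO$. At the gaussian
point the image of $\Pi^{(0)}$ is the line of $|0\rangle$, and
$\kappa'=\kappa=1$. If $\kappa'\ne\kappa$ in $\cO$, the characteristic
polynomial of $U^{(0)}$ would be divisible by $(x-\kappa)(x-\kappa')$, and would
have a double root $1$ at that point. But $(U^{(0)})^m$ has rank one there.
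Therefore $\kappa'=\kappa$, and
\begin{equation}
R=\prod_{i\le j}(1-\alpha_i\alpha_j)^{-1}+O(\hbar).
\label{R0}
\end{equation}

\section{Cubic ensemble}
For $d=3$ the mechanism can be seen directly. In the basis
$1,\theta_N\theta_{N+1}$,
$$
U_N=\begin{pmatrix}A_{N,N+1}&1\\-A_{N,N+2}A_{N+1,N+3}&0\end{pmatrix},
$$
with $A_{N,N+1}=(t+\hbar)/r_{N+1}$ and $A_{N,N+2}=g_3r_{N+1}r_{N+2}$. The
diagonal entries of $\Pi_N$ are $R_N$ and $1-R_N$. The second column of the
first equation (\ref{Pi}) gives the other two entries, and $\det\Pi_N=0$ becomes
$$
R_N(R_N-1)=\frac{g_3^2\,r_{N-1}^2r_N^2r_{N+1}^2}{t^2-\hbar^2}\,
(R_{N-2}+R_N-1)(R_N+R_{N+2}-1).
$$
This equation is invariant under $R\to1-R$. It has two solutions in powers of
$\hbar$, which start with $1/(1-\alpha_1^{2})$ and $1/(1-\alpha_1^{-2})$. Hence
the conjugate of $R$ is $1-R$ to all orders.

As a check, take $g_1=0$ and $g_2=1$. The equation gives $R=1+g_3^2t+O(g_3^4)$.
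The gaussian variances of $p_3$ are $v_{1,4}=24t^3\pm54t^2\hbar+42t\hbar^2$ and
$v_2=12t^3+3t\hbar^2$. Direct expansion of eq.~(\ref{R}) gives the same term,
$g_3^2(v_1+v_4-4v_2)/72\hbar^2=g_3^2t$.

\section{Higher orders in the $1/N$-expansion}
We return to general $d$ and prove Theorem 2. We treat eq.~(\ref{formal}) by the
recursion for projectors familiar from adiabatic theory \cite{N}. At order
$\hbar^n$ it expresses
$$
[\Pi^{(n)},U^{(0)}]\qquad{\rm and}\qquad
\Pi^{(0)}\Pi^{(n)}+\Pi^{(n)}\Pi^{(0)}-\Pi^{(n)}
$$
through $U$, the lower orders of $\Pi$ and their $t$-derivatives. Choose an
eigenbasis of $U^{(0)}$ over $E$. The first expression determines the
off-diagonal entries of $\Pi^{(n)}$, because the spectrum is simple. The second
determines the diagonal entries. Thus $\Pi$ is determined by $\Pi^{(0)}$, and its
coefficients lie in $E$. A permutation of the $\alpha_j$ fixes $U$ and
$\Pi^{(0)}$, so it fixes $\Pi$. Hence $\Pi$ and $R$ are defined over $L$.

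Since $U$ is defined over $K$, every $\sigma_S\Pi$ solves eq.~(\ref{formal}).
For $S\ne S'$ the product $\Gamma=(\sigma_S\Pi)(\sigma_{S'}\Pi)$ obeys
$\Gamma(t+2\hbar)U=U\Gamma$. Suppose that it has a lowest nonzero coefficient
$\Gamma^{(n)}$. This commutes with $U^{(0)}$, so it is diagonal. From
$\Gamma=(\sigma_S\Pi)\Gamma(\sigma_{S'}\Pi)$ we get
$\Gamma^{(n)}=(\sigma_S\Pi^{(0)})\Gamma^{(n)}(\sigma_{S'}\Pi^{(0)})=0$, a
contradiction. So $\Gamma=0$, and $1-\sum_S\sigma_S\Pi$ is a projector of order
$\hbar$. It must vanish, and we obtain
\begin{equation}
\sum_S\sigma_S\Pi=1 .
\label{complete}
\end{equation}
The entry $\langle0|\cdot|0\rangle$ of this identity is $\Tr R=1$.

Next we insert the characteristic polynomials. Let $P$ be a coefficient of
$D_l$ with $l\le m+1$. For a set $J$ of $N$ indices put
$\Phi_J=\det(\phi_j(\lambda_i))_{j\in J,\,i\le N}$, and expand
$$
P\,\Phi_{J_0}=\sum_Jb_J\Phi_J .
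$$
The degree of $P$ in each eigenvalue is at most $m+1$. Hence only sets with
$$
\{0,\dots,a-1\}\subset J\subset\{0,\dots,N+m\},\qquad a=N-\deg P,
$$
occur, where $\deg P$ is the total degree. Multiplication by $p_k$ acts on
$\Phi_J$ by applying $Q^k$ to one index at a time. The $b_J$ are therefore fixed
polynomials in finitely many $r_{N+i},s_{N+i}$ and in the sums
$\sum_{j<N}(Q^k)_{jj}=\av{p_k}_2$. By Theorem 1 and section 4, their expansions
lie in $K((\hbar))$. Orthonormality and de Bruijn's formula give
\begin{equation}
\av P_2=b_{J_0},\qquad R_N\av P_1=\sum_Jb_J\,\Pf A_{J_0}\,\Pf B_J .
\label{PJ}
\end{equation}
By eq.~(\ref{rho}) we have $\Pf B_J=\rho_N(v_J)$, where
$$
v_J=T_{N-1}\cdots T_a\prod_{j\in J,\ j\ge a}\theta_j
$$
and the product is in increasing order. The bound $\max J\le N+m$ ensures that
$v_J\in\mathcal F$, and the components of $v_J$ have expansions in $K[[\hbar]]$.
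For $J=J_0$ we have $v_J=|0\rangle$. Any other $J$ contains an index $k\ge N$,
and by eq.~(\ref{T}) the factor $\theta_k$ survives every step. Thus
$\langle0|v_J=\delta_{JJ_0}$. Now
$\Pf A_{J_0}\Pf B_J=\langle0|\Pi_Nv_J$, so eqs.~(\ref{complete}) and (\ref{PJ})
yield
$$
\Tr\big(R\av P_1\big)=\sum_Jb_J\,\langle0|v_J=\av P_2 .
$$
This is the first identity (\ref{main}).

The second follows from the duality between $\beta=1$ and $\beta=4$ \cite{MW}.
Multiply the correlators of level $l$ by $(\beta/2)^{l-1}$. Then
eq.~(\ref{loop}) depends on $\beta$ and $\hbar$ only through the pair
$(\hbar\gamma,2\hbar^2/\beta)$. For the orthogonal, unitary and symplectic
integrals in eq.~(\ref{R}) this pair is $(-\hbar,2\hbar^2)$, $(0,\hbar^2)$ and
$(\hbar,2\hbar^2)$. Consequently the substitution $\hbar\to-\hbar$,
$p_k\to-p_k$ exchanges $\av{\ }_1$ with $\av{\ }_4$ and preserves $\av{\ }_2$.
It also exchanges $D_l$ with $D_l^{-1}$. Moreover
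\begin{equation}
\partial_{g_k}\log R=-\frac1{2k\hbar}\big(\av{p_k}_1+\av{p_k}_4-2\av{p_k}_2\big)
\label{dR}
\end{equation}
is even in $\hbar$, and $R\equiv1$ modulo $\fm$. Hence $R$ is even. Together with
eq.~(\ref{R0}), this proves (i) and (ii).

For (iii), take $P=\sum_kg_kp_k$. It is a linear combination over $K$ of
coefficients of $D_d$. The coefficient of $z^{-2}$ in eq.~(\ref{loop}) gives
$\av P_1=\av P_2+t$. Since $\Tr R=1$, we find $\Tr(R\av P_1)=\av P_2+t$. So the
first identity fails for $l=d$, and the second fails by duality.

For (iv), suppose that $\sum_Sw_S\,\sigma_S\av{D_m}_1=0$ with weights not all
zero. We expand $\av{D_m}_1/\av{D_m}_2$ in cumulants. The terms of order
$1/\hbar$ cancel, and $G_0(z,w)$ is $2/\beta$ times its unitary value. By
eq.~(\ref{G1}) the leading term of the ratio is $\prod_{i=1}^mq(u_i)$, with
$u_i=1/\zeta_i$, times an invertible series over $K$. The lowest order in
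$\hbar$ would thus give a linear relation among the $2^m$ polynomials
$$
\prod_{i,j=1}^m(1-\alpha_j^{\epsilon_j}u_i),\qquad\epsilon\in\{\pm1\}^m .
$$
At the point $u_i=\alpha_i^{\epsilon_i}$ only the polynomial with the signs
$\epsilon$ is nonzero. Hence there is no such relation. Since $D_m$ is $D_{d-1}$
at $z_{d-1}=\infty$, this proves (iv) and completes the proof of Theorem 2.

Finally we relate $R$ to convergent integrals, at $t=1$. By eq.~(\ref{dR}) and
Lemma 1, each coefficient of $\log R$ has a regular differential on the
hypersurface $t=1$ wherever all $\alpha_i\alpha_j\ne1$. The coefficients of $R$
therefore have no poles there. In particular eq.~(\ref{main}) may be evaluated
at any one-cut solution for which $M$ has $m$ simple zeros off the cut.

Now let $V$ be real and confining, with a one-cut equilibrium measure. Assume
that $M$ has no zero on the cut, and that the effective potential is strictly
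larger off the cut than on it. Borot and Guionnet \cite{BG} prove that the
correlators then have asymptotic expansions with coefficients $G_n$. They obtain
the expansion of $\log Z_\beta$ by integrating along the segment from the gaussian
potential with the same cut to $V$. On this segment $M$ stays positive on the
cut, so that $|\alpha_j|<1$. By eq.~(\ref{dR}), our series $R$ is the asymptotic
expansion of the ratio (\ref{R}) of convergent integrals.

\section{Summary}
For a generic polynomial potential of degree $d\ge3$, the subtraction of poles in
the one-cut orthogonal and symplectic expansions selects one of $2^{d-2}$ Galois
conjugate solutions. In the orthogonal ensemble the others carry one eigenvalue
at each of a chosen set of zeros of $M$. We have shown that their sum, weighted by
the conjugates of $Z_1Z_4/2^NZ_2$, agrees with the unitary ensemble on products of
up to $d-1$ characteristic polynomials. The same holds for the symplectic ensemble
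with inverse characteristic polynomials. These identities hold order by order in
$1/N$. We have not treated several cuts, or the resummation of the conjugate
series.

\begin{thebibliography}{99}
\bibitem{AJM} J. Ambj{\o}rn, J. Jurkiewicz and Yu. Makeenko, Phys. Lett. B 251
(1990) 517.
\bibitem{ACKM} J. Ambj{\o}rn, L. Chekhov, C. F. Kristjansen and Yu. Makeenko,
Nucl. Phys. B 404 (1993) 127.
\bibitem{I} C. Itoi, Nucl. Phys. B 493 (1997) 651, cond-mat/9611214.
\bibitem{CE} L. Chekhov and B. Eynard, JHEP 12 (2006) 026.
\bibitem{BMS} A. Brini, M. Mari\~no and S. Stevan, J. Math. Phys. 52 (2011)
052305, arXiv:1010.1210.
\bibitem{J} K. Johansson, Duke Math. J. 91 (1998) 151.
\bibitem{BG} G. Borot and A. Guionnet, Commun. Math. Phys. 317 (2013) 447,
arXiv:1107.1167.
\bibitem{KO} O. Kidwai and K. Osuga, Adv. Math. 432 (2023) 109253.
\bibitem{W} H. Widom, J. Stat. Phys. 94 (1999) 347.
\bibitem{St} A. Stojanovic, Math. Phys. Anal. Geom. 3 (2000) 339.
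\bibitem{Sh} M. Shcherbina, Commun. Math. Phys. 307 (2011) 761.
\bibitem{BN} E. Br\'ezin and H. Neuberger, Nucl. Phys. B 350 (1991) 513.
\bibitem{NY} H. Nakajima and K. Yoshioka, Invent. Math. 162 (2005) 313.
\bibitem{BS} M. Bershtein and A. Shchechkin, Lett. Math. Phys. 109 (2019) 2359.
\bibitem{dB} N. G. de Bruijn, J. Indian Math. Soc. 19 (1955) 133.
\bibitem{G} B. Gordon, J. Combin. Theory B 11 (1971) 157.
\bibitem{CFKRS} J. B. Conrey, D. W. Farmer, J. P. Keating, M. O. Rubinstein and
N. C. Snaith, Commun. Math. Phys. 237 (2003) 365.
\bibitem{BGa} D. Bump and A. Gamburd, Commun. Math. Phys. 265 (2006) 227.
\bibitem{N} G. Nenciu, Commun. Math. Phys. 152 (1993) 479.
\bibitem{MW} M. Mulase and A. Waldron, Commun. Math. Phys. 240 (2003) 553.
\end{thebibliography}
\end{document}
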